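\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{hypothesis}{Hypothesis}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\HH}{\mathbb H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\ep}{\epsilon}
\newcommand{\tN}{\widetilde N}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{\large\bf A short proof of the stochastic maximum principle\\
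for weighted mean-field systems with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We give a short proof of the stochastic maximum principle of Tang and Xiong for
weighted mean-field jump-diffusions with an open convex control set and bounded
coefficients in the weight equation. No variational equation is used. We solve
the adjoint equations by an $L^2$ contraction, after dividing one unknown by one
plus the weight, and read off the principle from an exact formula for the
increment of the cost. Our hypotheses are implied by theirs once two conventions
used tacitly in their proof are made explicit: martingale representation, and
continuity of the gradient of the measure derivative. Two examples show that
neither convention can be dropped.

\section{Introduction}\label{sec1}

Kurtz and Xiong \cite{KX} studied particles which carry weights and interact
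through their weighted empirical measure. When the particles have independent
noises and a control $u$ is applied, the position $X$ and the weight $A$ of a
typical particle satisfy
\begin{equation}\label{intro}
\left\{\begin{aligned}
dX(t)&=b(X(t),\mu(t),u(t))\,dt+\sigma(X(t),\mu(t),u(t))\,dW(t),\\
dA(t)&=A(t)\big(\alpha(X(t),\mu(t),u(t))\,dt+\beta^\top(X(t),\mu(t),u(t))\,dW(t)\big),\\
\mu(t)&=\EE\big(A(t)\delta_{X(t)}\big).
\end{aligned}\right.
\end{equation}
Tang and Xiong obtained a stochastic maximum principle (SMP) for \eqref{intro}
in \cite{TX1}. In \cite[Theorem 2.2]{TX2} they extended it to systems with jumps
whose measure derivatives grow linearly. This article gives a simpler proof of
the latter theorem.

The obstacle is that $A$ is unbounded, so that the system is not Lipschitz. The
proof in \cite{TX2} differentiates the state with respect to the control. It
introduces variational equations for $X$ and $\ln A$, proves by a mixed
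$L_{p,q}$-estimate that the difference quotients converge to their solutions,
transfers the convergence from $\ln A$ to $A$, and finally eliminates the
variations by duality. The solvability of the adjoint equations, in which $A$
appears as an unbounded coefficient, is left to the reader.

We do not differentiate the state. For the optimal control $\bar u$ and any
other control $u$, one integration by parts gives
\begin{equation}\label{idea}
J(u)-J(\bar u)=\EE\int_0^T\cH_u\cdot(u-\bar u)\,dt+\text{Taylor remainders},
\end{equation}
where $J$ is the cost and $\cH$ is the Hamiltonian. To discard the remainders it
is enough that the state be Lipschitz in the control, and this comes out of the
proof that the state exists. As for the adjoint equations, every unbounded factor
$A$ in them either stands under an expectation or occurs in the equation for the
process $P$ dual to $X$. Hence the substitution $P=(1+A)\widehat P$ makes them
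Lipschitz in $L^2$. The variational equations, their convergence, the logarithm
and Girsanov's theorem all disappear, and no result of \cite{TX1,TX2} is used.

The SMP by convex perturbation goes back to Bensoussan \cite{Ben}. Mean-field
versions are due, among others, to Andersson and Djehiche \cite{AD} and to
Carmona and Delarue \cite{CD}, and systems with jumps were treated by S.~Tang and
Li \cite{TL}. The recent work closest to \cite{TX2} is that of Xiong and Yang
\cite{XY}. They avoid logarithms for a weight which is a \emph{bounded}
likelihood, with controls having moments of all orders. Like \cite{TX1,TX2}, they
reach the SMP through variational equations.

Our tools have earlier sources. Deriving a maximum principle from an increment
formula is the method of Rozonoer \cite{Roz}. The computation behind
\eqref{idea} is the usual one for \emph{sufficient} conditions, as in
\cite[Section 5]{TX2}, and Kerimkulov, \v Si\v ska and Szpruch
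\cite[Lemma 2.3]{KSS} use it to estimate differences of costs. Necessary
conditions for diffusions and jump-diffusions have also been obtained without
expanding the state, by means of random fields, in \cite{AA,RF}. In
Lemma \ref{state} we freeze the flow of measures as in \cite{Szn} and
\cite[Section 2.2]{XY}, and we take from \cite{TX1,TX2} the idea of estimating
$X$ in a higher moment than $A$. Lemma \ref{bsde} is the standard contraction of
\cite{EPQ,BLP}. Dividing an adjoint process by a density is familiar in
partially observed control (cf.\ \cite{Tang}). What is added here is the divisor
$1+A$, and the observation that it gives enough integrability to use
\eqref{idea} with first derivatives and square-integrable controls only.

Section \ref{sec2} states the problem and the results. The state and adjoint
equations are solved in Section \ref{sec3}, and the SMP is proved in Section
\ref{sec4}. Section \ref{sec5}, which is not needed for the proof, contains the
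two examples, and Section \ref{sec6} concludes. The letter $K$ stands for
constants depending only on the data and on the moment exponent in use. Time
arguments are often suppressed, and left limits are understood in integrands.

\section{Problem formulation and main results}\label{sec2}

Let $(\Omega,\cF,(\cF_t),\PP)$ satisfy the usual conditions. It carries an
$n$-dimensional $(\cF_t)$-Brownian motion $W$ and an independent
$(\cF_t)$-Poisson random measure $N$ with $\sigma$-finite intensity $\nu$ on a
measurable space $U_0$. Put $\tN(dt,dz)=N(dt,dz)-\nu(dz)dt$. Except in Section
\ref{sec5}, we assume:
\begin{itemize}
\item[(R)] Every square-integrable martingale is the sum of its initial value
and of square-integrable stochastic integrals against $W$ and $\tN$.
\end{itemize}
This holds for the augmented filtration of $(W,N)$; see \cite{TL}. A prime
denotes a copy on an independent probability space, with expectation $\EE'$. We
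write $\|\cdot\|_m$ for the norm of $L^m(\Omega)$,
$\|Y\|_{m,t}=\|\sup_{s\le t}|Y(s)|\|_m$, and $\LL^m=L^m([0,T]\times\Omega)$.

Let $\cM$ be the set of Borel measures on $\RR^d$ with
$\|\mu\|:=\int(1+|x|)\mu(dx)<\infty$, with the metric
\[
\rho(\mu_1,\mu_2)=\sup\big\{|\langle\mu_1-\mu_2,\psi\rangle|:\
|\psi(x)|\le1+|x|,\ |\psi(x)-\psi(y)|\le|x-y|\big\}.
\]
For a square-integrable $Z=(X,A)$ with values in $\RR^d\times[0,\infty)$, put
$\mu^Z=\EE(A\delta_X)\in\cM$.

To treat the three kinds of integrals together, we use triples
$h=(h^0,h^1,h^2)$, where $h^0\in\RR^l$, $h^1\in\RR^{l\times n}$ and
$h^2:U_0\to\RR^l$ for some $l$. We write
\begin{gather*}
h\,dS=h^0dt+h^1dW(t)+\int_{U_0}h^2(z)\tN(dt,dz),\qquad
|h|_m^m=|h^0|^m+|h^1|^m+\int_{U_0}|h^2|^md\nu,\\
h\cdot\tilde h=h^0\cdot\tilde h^0+\operatorname{tr}\big((h^1)^\top\tilde h^1\big)
+\int_{U_0}h^2\cdot\tilde h^2\,d\nu .
\end{gather*}

Let $U\subset\RR^k$ be open and convex, and let $\cU$ be the set of predictable
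$U$-valued processes in $\LL^2$. (Predictability takes the place of the notation
$u(t-)$ in \cite{TX2}.) We are given measurable maps
$(b,\sigma,\alpha,\beta):\RR^d\times\cM\times U\to\RR^{d+d\times n+1+n}$ and
$(\eta,\gamma):\RR^d\times U\times U_0\to\RR^{d+1}$. With
$B=(b,\sigma,\eta)$ and $\Gamma=(\alpha,\beta^\top,\gamma)$, the state
$Z=(X,A)$ solves
\begin{equation}\label{sys}
\left\{\begin{aligned}
dX(t)&=B\big(X(t-),\mu^{Z(t)},u(t)\big)\,dS,& X(0)&=x_0\in\RR^d,\\
dA(t)&=A(t-)\,\Gamma\big(X(t-),\mu^{Z(t)},u(t)\big)\,dS,& A(0)&=a_0\ge0,
\end{aligned}\right.
\end{equation}
and the cost is
\[
J(u)=\EE\Big(\int_0^Tf\big(X(t),A(t),\mu^{Z(t)},u(t)\big)dt+\Phi\big(X(T),A(T)\big)\Big).
\]

\begin{definition}\label{C1}
Let $w$ range over an open convex subset of a Euclidean space. A continuous real
function $\phi(w,\mu)$ is of class $C^1$ if there is a function $\phi_\mu$ with
\[
\phi(w,\mu+\ep\tilde\mu)-\phi(w,\mu)
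=\ep\langle\tilde\mu,\phi_\mu(w,\mu;\cdot)\rangle+o(\ep)
\quad\text{as }\ep\downarrow0,\qquad\mu,\tilde\mu\in\cM,
\]
if $\phi_w$, $\phi_\mu$ and $\phi_{\mu,1}(w,\mu;y):=\nabla_y\phi_\mu(w,\mu;y)$
exist and are jointly continuous, and if
$(|\phi_\mu|+|\phi_{\mu,1}|)/(1+|y|)$ is bounded when $|w|+\|\mu\|$ is bounded.
Vector-valued functions are treated componentwise.
\end{definition}

For such $\phi$ the function $(w,s_0,s_1)\mapsto\phi(w,s_0\mu_0+s_1\mu_1)$ has
continuous right partial derivatives, so it is continuously differentiable for
$s_0,s_1>0$. The mean value theorem gives
\begin{equation}\label{mvt}
\phi(w_1,\mu_1)-\phi(w_0,\mu_0)=\phi_w(\vartheta)\cdot(w_1-w_0)
+\langle\mu_1-\mu_0,\phi_\mu(\vartheta;\cdot)\rangle
\end{equation}
for some $\vartheta$ on the segment from $(w_0,\mu_0)$ to $(w_1,\mu_1)$.

\begin{hypothesis}\label{H1}
(1) Each of $\phi=b,\sigma,\alpha,\beta$ is of class $C^1$, with
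\[
|\phi_x|+|\phi_u|+|\phi_{\mu,1}|\le K,\qquad
|\phi_\mu(x,\mu,u;y)|\le K(1+|y|),\qquad|\phi(0,\mu,u)|\le K(1+\|\mu\|).
\]
Moreover, $\alpha$ and $\beta$ are bounded.

(2) For each $z$, the maps $\eta$ and $\gamma$ are differentiable in $(x,u)$, and
$\gamma\ge-1$. For each $m\ge2$, the $L^m(\nu)$ norms of $\eta(0,u,\cdot)$,
$\gamma$, $\eta_x$, $\eta_u$, $\gamma_x$, $\gamma_u$ are bounded uniformly in
$(x,u)$.
\end{hypothesis}

\begin{hypothesis}\label{H2}
The function $\Phi$ is differentiable, with $|\nabla\Phi|\le K(1+|x|+|a|)$. The
function $f$ is of class $C^1$, with
\[
|f_x|+|f_a|+|f_u|+\frac{|f_\mu(\cdot\,;y)|+|f_{\mu,1}(\cdot\,;y)|}{1+|y|}
\le K(1+|x|+|a|+\|\mu\|+|u|).
\]
\end{hypothesis}

\begin{remark}\label{compare}
Two conventions are implicit in \cite{TX2}. Property (R) is needed to solve the
adjoint equations there, and the continuity of $\phi_{\mu,1}$ is used to pass to
the limit in \cite[Lemma 4.2]{TX2} and in the expansion of the cost. Section
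\ref{sec5} shows that neither can be dropped. With these conventions, Hypotheses
2.1 and 2.2 of \cite{TX2} imply ours. They require in addition that $1+\gamma$ be
bounded away from zero, and that the derivatives of $f$ and $\Phi$ be Lipschitz,
of which we keep only the resulting growth bounds.
\end{remark}

By Lemma \ref{state} below, \eqref{sys} is well posed. The cost is then finite,
because $f$ and $\Phi$ grow at most quadratically.

\begin{problem}\label{prob}
Minimize $J$ over $\cU$.
\end{problem}

For triples $\pi=(p,q^\top,r)$ and $\Pi=(P,Q,R)$, with $l=1$ and $l=d$
respectively, the Hamiltonian is
\[
\cH(x,a,\mu,u,\pi,\Pi)=a\,\pi\cdot\Gamma(x,\mu,u)+\Pi\cdot B(x,\mu,u)+f(x,a,\mu,u).
\]
Here $r\in L^2(\nu)$ and $R\in L^2(\nu)+L^{4/3}(\nu)$. We check at the start of
Section \ref{sec3} that $\cH$ may be differentiated under the integral sign. Given
$\bar u\in\cU$ with state $\bar Z=(\bar X,\bar A)$, we write $\cH_x(t)$,
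$\cH_\mu(t;y)$, etc.\ for the derivatives at
$(\bar Z(t),\mu^{\bar Z(t)},\bar u(t),\pi(t),\Pi(t))$. The adjoint equations are
\begin{equation}\label{adj}
\left\{\begin{aligned}
dp&=-g\,dt+q^\top dW+\int_{U_0}r(z)\tN(dt,dz),& p(T)&=\Phi_a(\bar Z(T)),\\
dP&=-G\,dt+Q\,dW+\int_{U_0}R(z)\tN(dt,dz),& P(T)&=\Phi_x(\bar Z(T)),
\end{aligned}\right.
\end{equation}
where
\begin{equation}\label{drift}
g(t)=\cH_a(t)+\EE'\cH'_\mu(t;\bar X(t)),\qquad
G(t)=\cH_x(t)+\bar A(t)\,\EE'\cH'_{\mu,1}(t;\bar X(t)).
\end{equation}

\begin{theorem}\label{exist}
Assume (R) and Hypotheses \ref{H1} and \ref{H2}. For every $\bar u\in\cU$, the
equations \eqref{adj} have an adapted solution with
$\|p\|_{2,T}+\|P/(1+\bar A)\|_{2,T}<\infty$. If $\gamma$ is bounded, then $R$
takes its values in $L^2(\nu)$.
\end{theorem}

\begin{theorem}[Stochastic maximum principle]\label{smp}
Assume (R) and Hypotheses \ref{H1} and \ref{H2}, and let $\bar u$ solve Problem
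\ref{prob}. Then \eqref{adj} has a solution $(p,q,r)$, $(P,Q,R)$ as in Theorem
\ref{exist} such that
\[
\cH_u\big(\bar X(t),\bar A(t),\mu^{\bar Z(t)},\bar u(t),\pi(t),\Pi(t)\big)=0
\qquad\text{for a.e. }t\in[0,T],\ \PP\text{-a.s.}
\]
\end{theorem}

\section{Existence of solutions for the state and adjoint equations}\label{sec3}

In this section $\Delta$ denotes the difference of two objects indexed by $1$
and $2$. For every $m\ge2$, Hypothesis \ref{H1} gives
\begin{equation}\label{lip}
|\Delta B|_m+|\Delta\Gamma|_m\le K\big(|\Delta x|+\rho(\mu_1,\mu_2)+|\Delta u|\big),
\qquad|B|_m\le K(1+|x|+\|\mu\|),\qquad|\Gamma|_m\le K.
\end{equation}
For $b,\sigma,\alpha,\beta$ use \eqref{mvt}. For $\eta,\gamma$ integrate the
derivative along a segment and use Jensen's inequality.

In particular, the first-order Taylor remainders of $\eta$ and $\gamma$ at a
point $(x,u)$, divided by the size of the increment, are bounded in $L^2(\nu)$
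and in $L^4(\nu)$. They tend to zero for each $z$, and therefore weakly in both
spaces. So $\int R\cdot\eta\,d\nu$ and $\int r\gamma\,d\nu$ are differentiable in
$(x,u)$, with derivatives given by differentiation under the integral sign.

We shall use the Burkholder--Davis--Gundy and Kunita inequalities
\cite[Section 4.4]{App} in the following form: for predictable $h$ and $m\ge2$,
\begin{equation}\label{kunita}
\Big\|\int_0^\cdot h\,dS\Big\|_{m,t}^m\le K\,\EE\int_0^t\big(|h|_2^m+|h|_m^m\big)ds.
\end{equation}
Also, directly from the definition of $\rho$,
\begin{equation}\label{rho}
\rho(\mu^{Z_1},\mu^{Z_2})\le\EE\big(|\Delta A|(1+|X_1|)+A_2|\Delta X|\big)
\le\big(1+\|X_1\|_2+\|A_2\|_2\big)\|\Delta Z\|_2 .
\end{equation}

\begin{lemma}\label{state}
Assume Hypothesis \ref{H1}. For each $u\in\cU$, the system \eqref{sys} has exactly
one solution with $A\ge0$ and $\|Z\|_{2,T}<\infty$. For every $m\ge2$ we have
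$\|Z\|_{m,T}\le K$, and if $|u_1-u_2|\le\ep$ for a constant $\ep$, then
\[
\|\Delta Z\|_{m,T}+\sup_{t\le T}\rho\big(\mu^{Z_1(t)},\mu^{Z_2(t)}\big)\le K\ep .
\]
\end{lemma}

\begin{proof}
Replace $\mu^{Z(t)}$ in \eqref{sys} by a given bounded right-continuous flow
$\mu(t)\in\cM$. Then $X$ solves an ordinary Lipschitz equation, and $A$ is a
stochastic exponential, nonnegative because $\gamma\ge-1$. By \eqref{lip},
\eqref{kunita} and Gronwall's inequality,
\begin{equation}\label{mom}
\|A\|_{m,T}\le K,\qquad\|X\|_{m,t}^m\le K+K\int_0^t\|\mu(s)\|^mds .
\end{equation}
Take two inputs $(\mu_i,u_i)$ with $|\Delta u|\le\ep$, and put
$e(t)=\rho(\mu_1(t),\mu_2(t))+\ep$. The same three tools give
$\|\Delta X\|_{2m,t}^{2m}\le K\int_0^te^{2m}ds$. Applied to
$d\Delta A=(\Delta A\,\Gamma_1+A_2\Delta\Gamma)\,dS$ and followed by the
Cauchy--Schwarz inequality, they give
\[
\|\Delta A\|_{m,t}^m\le K\,\EE\int_0^tA_2^m(|\Delta X|+e)^mds
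\le K\Big(\int_0^te^{2m}ds\Big)^{1/2}.
\]
Hence
\begin{equation}\label{stab}
\|\Delta Z\|_{m,t}^{2m}\le K\int_0^te^{2m}ds .
\end{equation}

By \eqref{mom}, $\|\mu^{Z(t)}\|^2\le K_0+K_0\int_0^t\|\mu(s)\|^2ds$ for a
constant $K_0$. So the set of flows with $\|\mu(t)\|^2\le K_0e^{K_0t}$ is
invariant under $\mu\mapsto\mu^Z$, and by Gronwall's inequality it contains
every fixed point. On this set \eqref{mom} gives $\|Z\|_{m,T}\le K$, and
\eqref{rho} and \eqref{stab} give
\begin{equation}\label{scalar}
\rho\big(\mu^{Z_1(t)},\mu^{Z_2(t)}\big)^4
\le K\int_0^t\big(\rho(\mu_1(s),\mu_2(s))^4+\ep^4\big)ds .
\end{equation}

Fix $u$. Start from $\mu_0=0$, let $Z_j$ be the solution with input $\mu_j$, and
put $\mu_{j+1}=\mu^{Z_j}$. By \eqref{scalar} with $\ep=0$,
$\sup_t\rho(\mu_{j+1},\mu_j)^4\le K(KT)^j/j!$. By \eqref{stab}, $Z_j$ converges in
$\|\cdot\|_{2,T}$ to some $Z$. By \eqref{rho}, $\mu_j\to\mu^Z$ uniformly, and by
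\eqref{stab} again $Z$ is the solution with input $\mu^Z$. Thus $Z$ solves
\eqref{sys}. For two solutions of \eqref{sys} with $|\Delta u|\le\ep$,
Gronwall's inequality in \eqref{scalar} gives $e\le K\ep$. Now \eqref{stab}
yields the last assertion, and uniqueness is the case $\ep=0$.
\end{proof}

Let $\HH$ be the Hilbert space of predictable triples $\Xi$, with $l=1+d$, such
that $|\Xi|_2\in\LL^2$.

\begin{lemma}\label{bsde}
Assume (R). Let $\xi\in L^2(\cF_T)$, and let $F$ map $\HH$ to predictable
processes in $\LL^2$, with $\EE|F(\Xi_1)-F(\Xi_2)|^2\le K\EE|\Delta\Xi|_2^2$ for
a.e.\ $t$. Then there is $\Xi=(Y,\Xi^1,\Xi^2)\in\HH$ such that
\[
dY=\big(-F(\Xi),\Xi^1,\Xi^2\big)\,dS,\qquad Y(T)=\xi,\qquad\|Y\|_{2,T}<\infty .
\]
\end{lemma}

\begin{proof}
If $F\in\LL^2$ is a given process, take
$Y(t)=\EE(\xi+\int_t^TF\,ds\,|\,\cF_t)$. Then (R) provides $\Xi^1,\Xi^2$, and
Doob's inequality gives $\|Y\|_{2,T}<\infty$. For two given processes and
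$\lambda>1$, It\^o's formula for $e^{\lambda t}|\Delta Y|^2$ yields
\begin{equation}\label{energy}
\EE\int_0^Te^{\lambda t}|\Delta\Xi|_2^2\,dt
\le\EE\int_0^Te^{\lambda t}\big(2|\Delta Y||\Delta F|-(\lambda-1)|\Delta Y|^2\big)dt
\le\frac1{\lambda-1}\EE\int_0^Te^{\lambda t}|\Delta F|^2dt .
\end{equation}
For large $\lambda$, the map sending $\Xi$ to the solution with given process
$F(\Xi)$ is therefore a contraction of $\HH$ in an equivalent norm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
All coefficients are evaluated along $(\bar Z,\mu^{\bar Z},\bar u)$. Put
$V=1+\bar A$, so that $dV=\bar A\,\Gamma\,dS$. We regard $\pi$ and a triple
$\widehat\Pi=(\widehat P,\widehat Q,\widehat R)$ together as an element
$\Xi$ of $\HH$, and we define $\Pi$ and $c$ by
\begin{gather*}
P=V\widehat P,\qquad Q=V\widehat Q+\bar A\widehat P\beta^\top,\qquad
R=V\widehat R+\bar A\gamma(\widehat P+\widehat R),\\
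c=\alpha\widehat P+\widehat Q\beta+\int_{U_0}\gamma\widehat R\,d\nu .
\end{gather*}
The term $\gamma\widehat R$ lies in $L^1(\nu)\cap L^{4/3}(\nu)$, with norms at
most $K|\Xi|_2$, and in $L^2(\nu)$ if $\gamma$ is bounded. The other terms of $R$
lie in $L^2(\nu)$. In particular, the integral of $R$ against $\tN$ is a
well-defined local martingale. By It\^o's product rule,
\[
d\widehat P=(-\widehat G,\widehat Q,\widehat R)\,dS
\quad\Longrightarrow\quad dP=(-V\widehat G+\bar Ac,\,Q,\,R)\,dS .
\]
It is therefore enough to apply Lemma \ref{bsde} with
\[
F(\Xi)=\Big(g,\ \frac{G+\bar Ac}{V}\Big),\qquad
\xi=\Big(\Phi_a(\bar Z(T)),\ \frac{\Phi_x(\bar Z(T))}{V(T)}\Big)\in L^2(\cF_T),
\]
where $g$ and $G$ are computed from $(\pi,\Pi)$ by \eqref{drift}.

We check the condition on $F$. By H\"older's inequality, for every triple $h$,
\begin{equation}\label{pair}
|\Pi\cdot h|\le KV|\Xi|_2\big(|h|_2+|h|_4\big),\qquad|c|\le K|\Xi|_2 .
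\end{equation}
Put $\Lambda=|\Xi|_2+1+|\bar Z|+|\bar u|\in\LL^2$. The hypotheses and
\eqref{pair} give
\begin{equation}\label{Hb}
|\cH_a|\le K\Lambda,\qquad|\cH_x|+|\cH_u|\le KV\Lambda,\qquad
|\cH_\mu(t;y)|+|\cH_{\mu,1}(t;y)|\le KV\Lambda\,(1+|y|).
\end{equation}
Since $\bar A\le V$, it follows that
\[
|F(\Xi)|\le K\Lambda+K(1+|\bar X|)\,\EE(V\Lambda),\qquad\text{and so}\qquad
\EE|F(\Xi)|^2\le K\,\EE\Lambda^2 .
\]
Thus $F$ takes values in $\LL^2$. The map $F$ is affine, and its linear part is
obtained by setting $f=0$. In that case the same bounds hold with
$\Lambda=|\Xi|_2$, which is the required Lipschitz condition.
\end{proof}

\section{Necessary condition}\label{sec4}

We keep the adjoint processes just constructed, and the notation $V,\Lambda$.
Since $\|V\|_{6,T}<\infty$, H\"older's inequality gives
\begin{equation}\label{int}
V\Lambda,\ g,\ G\in\LL^{3/2},\qquad\|(P,p)\|_{3/2,T}<\infty .
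\end{equation}
For $\theta=(w,\mu)$ and $Z=(X,A)$, let
\[
D\phi(\theta;Z)=\big(A\,\phi_{\mu,1}(\theta;X),\ \phi_\mu(\theta;X)\big)
\]
be the gradient of $(x,a)\mapsto a\phi_\mu(\theta;x)$ at $Z$. With
$\cH_Z=(\cH_x,\cH_a)$, formula \eqref{drift} reads
\begin{equation}\label{drift2}
(G,g)=\cH_Z(t)+\EE'D\cH'(t;\bar Z(t)).
\end{equation}
We need two lemmas. The first is a chain rule and involves no dynamics.

\begin{lemma}\label{chain}
Let $\phi$ be of class $C^1$ and $\theta=(w,\mu^Z)$, where $Z\in L^4(\Omega)$. As
$|\Delta w|+\|\Delta Z\|_4\to0$, with all weights nonnegative,
\[
\phi(w+\Delta w,\mu^{Z+\Delta Z})-\phi(\theta)
=\phi_w(\theta)\cdot\Delta w+\EE\big(D\phi(\theta;Z)\cdot\Delta Z\big)
+o\big(|\Delta w|+\|\Delta Z\|_4\big).
\]
\end{lemma}

\begin{proof}
Apply \eqref{mvt}. Its last term is the increment of
$\EE(A\phi_\mu(\vartheta;X))$ along the segment from $Z$ to $Z+\Delta Z$. A second
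use of the mean value theorem gives a point $\tilde Z$ of this segment with
\begin{equation}\label{mvt2}
\phi(w+\Delta w,\mu^{Z+\Delta Z})-\phi(\theta)
=\phi_w(\vartheta)\cdot\Delta w+\EE\big(D\phi(\vartheta;\tilde Z)\cdot\Delta Z\big).
\end{equation}
By \eqref{rho}, $\vartheta\to\theta$. So $\phi_w(\vartheta)\to\phi_w(\theta)$, and
$D\phi(\vartheta;\tilde Z)\to D\phi(\theta;Z)$ in probability. The latter
variables are bounded in $L^2$, being at most a fixed multiple of
$(1+|\tilde Z|)^2$. They therefore converge in $L^{4/3}$, and H\"older's
inequality completes the proof.
\end{proof}

From now on $u\in\cU$ is another control, with state $Z$, and $\Delta$ denotes a
quantity along $(Z,\mu^Z,u)$ minus the same quantity along
$(\bar Z,\mu^{\bar Z},\bar u)$. The adjoint processes stay fixed. Define the
Taylor remainders
\begin{align*}
\cE(t)&=\Delta\cH(t)-\cH_Z(t)\cdot\Delta Z(t)-\cH_u(t)\cdot\Delta u(t)
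-\EE'\big(D\cH(t;\bar Z'(t))\cdot\Delta Z'(t)\big),\\
\cE_\Phi&=\Delta\Phi-\nabla\Phi(\bar Z(T))\cdot\Delta Z(T).
\end{align*}

\begin{lemma}\label{incr}
For every $u\in\cU$,
\[
J(u)-J(\bar u)=\EE\int_0^T\cH_u\cdot\Delta u\,dt+\EE\int_0^T\cE\,dt+\EE\,\cE_\Phi .
\]
\end{lemma}

\begin{proof}
By It\^o's product rule,
\[
(P(t),p(t))\cdot\Delta Z(t)
-\int_0^t\big(\Pi\cdot\Delta B+\pi\cdot\Delta(A\Gamma)-(G,g)\cdot\Delta Z\big)ds
\]
is a local martingale starting at $0$. Its supremum is integrable, by
\eqref{lip}, \eqref{pair}, \eqref{int} and the third moments of the states. So it
has mean zero. Since $\Pi\cdot\Delta B+\pi\cdot\Delta(A\Gamma)=\Delta\cH-\Delta f$
and $(P(T),p(T))=\nabla\Phi(\bar Z(T))$, we obtain
\[
J(u)-J(\bar u)=\EE\int_0^T\big(\Delta\cH-(G,g)\cdot\Delta Z\big)dt+\EE\,\cE_\Phi .
\]
Insert \eqref{drift2} and exchange the two copies of $\Omega$. Fubini's theorem
applies by \eqref{Hb}.
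\end{proof}

\begin{proof}[Proof of Theorem \ref{smp}]
Let $v$ be predictable, with $|v|\le1$ and $\bar u+v\in U$. Take
$u=\bar u+\ep v\in\cU$, where $\ep$ runs through $1,\frac12,\frac13,\dots$, and put
\[
\zeta_\ep=\ep+\sup_{t\le T}|\Delta Z(t)| .
\]
By Lemma \ref{state}, $\|\zeta_\ep\|_4\le K\ep$. Hence
$\sum_\ep\EE\zeta_\ep^4<\infty$, and $\zeta_\ep\to0$ a.s.

Fix $(t,\omega)$ outside a null set. Apply Lemma \ref{chain}, on the primed space
and with $w=(x,a,u)$, to $b,\sigma,a\alpha,a\beta$ and $f$. The two jump terms of
$\cH$ do not depend on $\mu$, and we have seen that they are differentiable. This
gives $\cE/\zeta_\ep\to0$ a.e.

Next we bound this ratio. By \eqref{lip}, \eqref{pair} and Lemma \ref{state},
\[
|\Pi\cdot\Delta B|+\big|\pi\cdot(\Delta A\,\Gamma+\bar A\,\Delta\Gamma)\big|
\le KV\Lambda\,\zeta_\ep .
\]
By \eqref{Hb}, the three linear terms of $\cE$ obey the same bound. By
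\eqref{mvt2} and Hypothesis \ref{H2},
$|\Delta f|\le K(\Lambda+\zeta_\ep)\zeta_\ep$. Thus
$|\cE|/\zeta_\ep\le K(V\Lambda+\zeta_\ep)$, which is bounded in $\LL^{3/2}$. By
uniform integrability $\cE/\zeta_\ep\to0$ in $\LL^{4/3}$, and therefore
\[
\EE\int_0^T|\cE|\,dt\le K\|\cE/\zeta_\ep\|_{\LL^{4/3}}\|\zeta_\ep\|_4=o(\ep).
\]
In the same way, $\cE_\Phi/\zeta_\ep\to0$ a.s.\ and
$|\cE_\Phi|/\zeta_\ep\le K(1+|\bar Z(T)|+\zeta_\ep)$, so that
$\EE|\cE_\Phi|=o(\ep)$.

Lemma \ref{incr} and the optimality of $\bar u$ now give
\begin{equation}\label{grad}
0\le\lim_{\ep\to0}\frac{J(\bar u+\ep v)-J(\bar u)}{\ep}=\EE\int_0^T\cH_u\cdot v\,dt .
\end{equation}
Choose
\[
v=-\min\{1,\operatorname{dist}(\bar u,U^c)\}\,\frac{\cH_u}{1+|\cH_u|}.
\]
Because $U$ is open, the minimum is positive and $\bar u+v\in U$. Then
$\cH_u\cdot v<0$ wherever $\cH_u\ne0$, so \eqref{grad} forces $\cH_u=0$ a.e.
\end{proof}

\section{Two examples}\label{sec5}

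These examples concern the conventions of Remark \ref{compare}. In both,
$U=\RR$, $x_0=0$, $a_0=1$, and all data not mentioned are zero, so that
$A\equiv1$. Solutions of \eqref{adj} are understood to satisfy
$\EE\sup_t|P(t)|<\infty$. Subscripts denote coordinates.

\begin{example}[The filtration]
Let $d=2$ and $T=2$. Let $\chi\ge0$ be smooth, supported in $(1,2)$, with integral
$1$, and take
\[
b=(1,\ \chi(x_1)\sin u),\qquad\Phi=-\tfrac12x_2^2 .
\]
Hypotheses \ref{H1} and \ref{H2} hold. Enlarge the filtration of $(W,N)$ at time
$1$ by an independent fair sign $\xi$. We have $J\ge-\frac12$, with equality for
$\bar u(t)=\arcsin(\xi)1_{\{t>1\}}$. The process $P_2$ must have zero drift and
terminal value $-\xi$, so $P_2(t)=-\xi1_{\{t\ge1\}}$. But integrals against $dS$
a.s.\ do not jump at time $1$. Hence \eqref{adj} has no solution.
\end{example}

\begin{remark}
For a general filtration, Theorems \ref{exist} and \ref{smp} remain true if an
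orthogonal local martingale $M$ is added to each equation of \eqref{adj}. Here
orthogonal means that $[M,Y]$ is a local martingale for every $Y=\int h\,dS$ with
$|h|_2+|h|_4\in\LL^4$. Indeed, in Lemma \ref{bsde} use the Kunita--Watanabe
decomposition instead of (R). This adds a square-integrable martingale
$(M_p,\widehat M)$, strongly orthogonal to all square-integrable integrals against
$W$ and $\tN$, and \eqref{energy} still holds. The product $P=V\widehat P$
acquires the local martingale $M_P=\int V\,d\widehat M+[V,\widehat M]$. It is
orthogonal, because
\[
[M_P,Y]=\int V\,d[\widehat M,Y]+\big[\widehat M,[V,Y]\big]
\]
and $[V,Y]=\int\tilde h\,dS$ with $|\tilde h|_2\in\LL^2$. Since $\Delta Z$ is such
a process $Y$, Section \ref{sec4} is unchanged.
\end{remark}

\begin{example}[The continuity of $\phi_{\mu,1}$]
Let $\kappa(s,t)=st(s+t)/(s^2+t^2)$ and $\kappa(0,0)=0$. This function is
Lipschitz and differentiable in each variable separately, with $\kappa(s,s)=s$ and
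$\kappa(s,0)=0$. Let $d=3$, $\psi(\mu)=\iint\kappa(x_2,y_2)\mu(dx)\mu(dy)$, and
\[
b=\Big(\sin u,\ \int y_1\,\mu(dy),\ \psi(\mu)-x_2\Big),\qquad f=u^2,\qquad\Phi=x_3 .
\]
For every control, $X_2$ is deterministic and hence $X_3\equiv0$. So $\bar u=0$ is
optimal, and $\bar X\equiv0$. The states are uniformly bounded, so we may multiply
$\psi$ by a smooth cutoff function of $\int(1+|y|^2)^{1/2}\mu(dy)$ without changing
the problem. Then Hypotheses \ref{H1} and \ref{H2} hold, except that the bounded
derivative $b_{\mu,1}$ is not continuous. Since $\psi_\mu(\delta_0;\cdot)=0$, the
adjoint equations give $P_3=1$, $P_2=t-T$ and $P_1=-\frac12(T-t)^2$. Thus
$\cH_u=P_1\ne0$ for $t<T$.
\end{example}

\section{Concluding remarks}\label{sec6}

We have derived the SMP of \cite{TX2} from a Lipschitz estimate for the state, a
change of unknown in the adjoint equations, and one integration by parts. Since
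$\ln A$ and $1/A$ never occur, the weight may jump to zero, as in \cite{XY}.
Optimality enters only through the inequality in \eqref{grad}, so it is enough that
$\bar u$ be a minimizer among uniformly small perturbations.

We have not revisited the sufficient condition of \cite{TX2}. Our argument also
relies on the bound $|\Gamma|_m\le K$, both in \eqref{mom} and in \eqref{pair}. It
therefore says nothing about unbounded $\alpha,\beta,\gamma$ beyond Hypothesis
\ref{H1}, the case raised as an open problem in \cite{TX2}.

\end{document}
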